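# Worst-Case Errors of the Log-Rank Test and the Cox Interval for Arbitrary Survival Curves under Equal Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** When survival curves cross, early and late differences can cancel in the Cox score, and the usual variances of the log-rank statistic and the log hazard ratio are no longer correct. We determine how much too small they can be. We assume continuous event times and independent censoring with the same distribution in both arms, and let the hazard ratio vary without restriction. If the limiting Cox hazard ratio is $r$ and both curves stay above $p$ during follow-up, the ratio of the sandwich variance to the model-based variance is below $1+\max(r,1/r)\log(1/p)$. This is the exact supremum over allocation ratios. For the log-rank statistic in a 1:1 trial the ratio never exceeds 2.3, and for $p\ge0.07$ we find its supremum in closed form. We obtain an asymptotic bound, uniform over survival curves, on the probability that the test declares a winner when the effects cancel. It holds with or without stratification and is sharp for two strata. At nominal level 5% it equals 8.2% for $p=0.5$ and 13.9% for $p=0.1$. Under unequal censoring this probability can be arbitrarily close to one.

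## 1 Introduction

Most trials with a survival endpoint report a log-rank test and a Cox hazard ratio with its model-based confidence interval. Both are read directionally, as evidence that one arm is better on average. Langthaler, Ma and Beck (2026) emphasize that early and late differences of opposite sign may cancel in such a summary, and propose a temporal contrast to recover the lost signal. Cancellation also affects the noise. The usual variance is derived under proportional hazards, so the test may name a winner too often and the interval may be too short.

The large-sample theory under misspecification is well established. Struthers and Kalbfleisch (1986) identified the limit of the Cox estimator, and Lin and Wei (1989) derived its sandwich variance. Kong and Slud (1997) and DiRienzo and Lagakos (2001) studied tests from misspecified models when treatment has no effect at all. These results give the correct variance for a specified pair of curves. They do not say how far it can be from the reported one.

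Worst-case results exist for uncensored data. Birnbaum and Klose (1957) bounded the variance of the Mann–Whitney statistic, and Pratt (1964) computed the levels of two-sample tests under unequal dispersions. Hájek (1968) bounded the variance of a linear rank statistic with monotone scores under arbitrary alternatives. For two equal samples his bound is about 21 times the permutation variance. For analysis of covariance, the model-based variance stays valid under misspecification in a 1:1 trial (Wang, Ogburn and Rosenblum 2019). We know of no comparable result for the censored log-rank test or the Cox interval.

We give such results under equal censoring. Theorem 1 bounds the error of the Cox variance for every allocation and hazard ratio. Theorem 2 finds the best constant for the log-rank variance in a 1:1 trial whose curves stay above a given level of at least 7%, and a nearly best constant without that restriction. Theorem 3 converts this constant into a worst-case rejection probability. Proposition 1 shows that equal censoring cannot be dropped.

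### Motivating Example

In the middle-crossing scenario of Langthaler, Ma and Beck (2026) with event rate 0.7, the log-rank test rejects in 3.8% to 10.1% of the runs across eight sample sizes. Simulations cannot tell us whether rates this close to 5% are guaranteed when the effects cancel exactly.

For an exact case, suppose that 70.6% of the controls die first, then all treated patients, and then the remaining controls. With 1:1 simple randomization and no censoring, the limiting Cox hazard ratio is one. By formula (S4) below, the true variance is 1.25 times the reported one, so the 95% interval excludes one in about 8% of large trials. We ask how much worse this can get.

## 2 Statistical Model

Arm $a\in\{0,1\}$ contains a proportion $\pi_a\in(0,1)$ of the patients. Event times $T$ in arm $a$ have a continuous survival function $S_a$ with $S_a(0)=1$. Censoring times $C\in[0,\infty]$ are independent of $T$ within each arm, and patients are independent. We observe $X=\min(T,C)$ and $\Delta=\mathbf 1\{T\le C\}$.

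A trial may have finitely many strata. Each has its own survival and censoring distributions, and all have the same allocation.

**Definition 1.** A design has *equal censoring* if, in each stratum, $C$ has the same distribution in both arms. It has *floor* $p\in[0,1)$ if $S_0(C)\ge p$ and $S_1(C)\ge p$ almost surely in each stratum. It is *balanced* if $\pi_0=\pi_1=1/2$.

Floor 0 is no restriction. Floor $1/2$ means that neither curve falls below one half during follow-up.

### 2.1 The score and its two variances

Within a stratum, put
$$y_a(t)=\pi_a\Pr(X\ge t\mid a),\qquad \nu_a(t)=\pi_a\Pr(X\le t,\Delta=1\mid a),\qquad \nu=\nu_0+\nu_1 .$$
For a hazard ratio $r>0$ let
$$e=\frac{ry_1}{y_0+ry_1},\qquad q=1-e,\qquad d\Lambda=\frac{d\nu}{y_0+ry_1}.$$
The score residual of a patient in arm $a$ is
$$W=\Delta\{a-e(X)\}-\int_0^X(a-e)\,r^a\,d\Lambda .$$

**Definition 2.** The mean score, the information and the second moment of the score are
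$$U=\int(q\,d\nu_1-e\,d\nu_0),\qquad A=\int eq\,d\nu,\qquad B=\sum_a\pi_a\,\mathbb E(W^2\mid a).$$
With several strata, each is averaged using the stratum proportions. We always assume $A>0$.

### 2.2 Interpretation and Special Cases

The limiting Cox hazard ratio is the root $r$ of $U=0$. Consider an unstratified trial with simple randomization and $n$ patients. Suppose that this root exists and that follow-up ends at a finite time, at which both arms still have positive probability of being at risk. Then
$$\sqrt n(\log\hat r-\log r)\xrightarrow{d}\mathcal N(0,B/A^2),$$
and the observed information divided by $n$ converges to $A$ (Struthers and Kalbfleisch 1986; Lin and Wei 1989). The model-based interval with critical value $u$ therefore has limiting coverage
$$2\Phi\big(u\sqrt{A/B}\big)-1. \tag{1}$$
Under proportional hazards, $B=A$.

We say that the effects *cancel* if $U=0$ at $r=1$. The curves may then differ, so rejecting their equality is not an error. The error lies in concluding that the hazard ratio favours one arm.

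### 2.3 Confidence Intervals

**Theorem 1.** Assume equal censoring and let $r$ solve $U=0$. Put $R=\max(r,1/r)$ and $\pi=\min(\pi_0,\pi_1)$.

(i) If the design has floor $p>0$, then
$$\frac BA\le 1+R\log\Big\{1+(1-\pi)\frac{1-p}{p}\Big\}<1+R\log\frac1p .$$
For every $r$ and $p$, the last expression is the supremum of $B/A$ over all allocations. It is approached by unstratified designs whose curves cross once.

(ii) With no floor,
$$\frac BA\le 1+2R\{1+\log(4R/\pi^2)\}.$$
This order is exact: for all $\pi\le1/2$ and $R\ge1$, some unstratified design has $B/A\ge R\log(R/\pi)/200$.

*Proof.* See Section S1.1.

### 2.4 The Log-Rank Variance

Take $r=1$. Let $\rho(p)$ be the smallest constant such that $B\le\rho(p)A$ for all balanced designs with equal censoring and floor $p$. No condition is placed on $U$.

**Theorem 2.** Put $\ell=\log\{2/(1+p)\}$ and $L=\log\{(1+p)/(2p)\}$. For $0.07\le p<1$ we have $\rho(p)=\max\{\rho_1(p),\rho_2(p)\}$, where
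$$\rho_1(p)=\frac{\frac14+(\ell-\frac12)^2+(2\ell-1)\frac{p}{1+p}}{\ell-\frac12+\frac p{1+p}},\qquad
\rho_2(p)=\frac{\ell^2+pL^2+(1-p)(\frac12-\ell)}{\ell+pL-\frac12(1-p)} .$$
For every $p\in[0,1)$ we have $\rho(p)\le2.3$, and $\rho(0)>2.04$.

*Proof.* See Section S1.2.

**Remark 1.** Both values are attained in one stratum.- For $\rho_1$, one curve falls to $p$ while the other stays at one.
- For $\rho_2$, the second curve then also falls to $p$, so the curves diverge early and converge late.

Numerically, $\rho_2$ is the larger for $p$ below about $0.25$.

### 2.5 Hypothesis Testing

Now let the two arms have equal, fixed sizes within each stratum. Write $N_a$ and $Y_a$ for the event and at-risk counts in a stratum, and put $N=N_0+N_1$, $Y=Y_0+Y_1$ and $\hat e=Y_1/Y$. The log-rank statistic is $Z=O/\sqrt V$, with $Z=0$ if $V=0$, where
$$O=\sum_{\text{strata}}\int(dN_1-\hat e\,dN),\qquad V=\sum_{\text{strata}}\int\hat e(1-\hat e)\,dN .$$
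Let $\mathcal D_m(p,d)$ be the class of such trials with at most $m$ strata, equal censoring, floor $p$, and at least $d$ expected events.

**Theorem 3.** Fix $m\ge1$, $p\in[0,1)$ and $u>0$. With $U$ evaluated at $r=1$,
$$\lim_{d\to\infty}\ \sup_{\mathcal D_m(p,d),\,U=0}\Pr(|Z|>u)\le2\Phi\big(-u/\sqrt{\rho(p)}\big),$$
$$\lim_{d\to\infty}\ \sup_{\mathcal D_m(p,d),\,U\le0}\Pr(Z>u)\le\Phi\big(-u/\sqrt{\rho(p)}\big).$$
Both are equalities if $m\ge2$.

*Proof.* See Section S1.3.

**Proposition 1.** Fix $p<1$ and $u>0$, and allow unequal censoring. Among balanced unstratified designs with floor $p$ whose effects cancel, the limiting value of $\Pr(|Z|>u)$ has supremum one.

*Proof.* See Section S1.4.

## 3 Numerical Illustration

Table 1 evaluates Theorem 3 at nominal level 5%. The last row contains lower bounds for unstratified trials, from the designs constructed at the end of Section S1.3.

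**Table 1.** Worst-case limiting rejection probability when the effects cancel in a balanced trial with equal censoring.

| Floor $p$ | 0.9 | 0.75 | 0.5 | 0.25 | 0.1 | 0 |
|---|---|---|---|---|---|---|
| $\rho(p)$ | 1.051 | 1.130 | 1.269 | 1.405 | 1.759 | 2.04 to 2.3 |
| Worst case, $m\ge2$ (%) | 5.6 | 6.5 | 8.2 | 9.8 | 13.9 | 17.0 to 19.7 |
| Worst case, $m=1$, at least (%) | 5.2 | 5.7 | 6.4 | 8.4 | 10.4 | 11.3 |

Theorem 1 involves only the allocation, the hazard ratio and the final height of the curves. Take a 1:1 trial with $r=0.8$ and floor $0.8$. Then $B/A<1.15$. By (1), the usual 95% interval has limiting coverage above 93.2%, however the hazards cross.

## 4 Discussion

Under equal censoring, arbitrary departures from proportional hazards can inflate the true variance only by a limited factor. The factor is close to one when events are rare and the hazard ratio is moderate. For mature data it can double the nominal error rate even in an unstratified 1:1 trial. With patient-level data one should use the sandwich variance. The bounds are most useful for assessing reports that give only the model-based one.

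Three constants are not determined here:

- $\rho(p)$ for $p<0.07$;
- the exact worst case at a fixed allocation and general $r$;
- the exact worst case in Theorem 3 for $m=1$, which lies between the last two rows of Table 1.

The results concern inference about the limiting Cox hazard ratio, which itself depends on the censoring distribution. They do not replace a description of early and late effects.

---

# Supplementary Material

## S1 Proofs

Under equal censoring, $e$ and $\Lambda$ do not depend on the censoring distribution. Hence $U,A,B$ are averages, over strata and over $C$, of the values $U(c),A(c),B(c)$ obtained when everyone is censored at time $c$.

Put $x=\pi_0S_0$, $z=\pi_1S_1$ and $y=x+z$. Then $(x,z)$ is a continuous path that is nonincreasing in both coordinates. Before time $c$,
$$d\nu_0=-dx,\qquad d\nu_1=-dz,\qquad e=\frac{rz}{x+rz}.$$
Write $e_0=e(0)$ and $q_0=1-e_0$.

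We have $|W|\le1-R^2\log y(T)$, and $-\log y(T)$ is standard exponential in the pooled population. By dominated convergence it suffices to prove inequalities for times $c$ with $y(c)>0$.

**Lemma S1.** Let
$$P(t)=\int_0^t\frac{ry\,d\nu_1}{(x+rz)^2},\qquad Q(t)=\int_0^t\frac{ry\,d\nu_0}{(x+rz)^2}.$$
Then
$$B(c)=A(c)+(1-2e_0)U(c)+D(c),\qquad D(c)=2\int_0^c(eP-qQ)\,dU. \tag{S1}$$

*Proof.* Put $a_0=\int e\,d\Lambda$ and $a_1=\int rq\,d\Lambda$, so that $x\,da_0=z\,da_1=dA$. Separating deaths from survivors,
$$B(c)=\int_0^c(q-a_1)^2d\nu_1+\int_0^c(e-a_0)^2d\nu_0+(za_1^2+xa_0^2)(c).$$
Therefore
$$dB=(q^2-2qa_1)\,d\nu_1+(e^2-2ea_0)\,d\nu_0+2(a_0+a_1)\,dA.$$
The definitions give
$$q\,d\nu_1-dA=q\,dU,\qquad e\,d\nu_0-dA=-e\,dU,\qquad q^2d\nu_1+e^2d\nu_0-dA=(q-e)\,dU.$$
Hence
$$dB-dA=\{q-e+2(ea_0-qa_1)\}\,dU .$$
Finally, $de=(e\,d\nu_0-rq\,d\nu_1)/(x+rz)$ and $e+rq=ry/(x+rz)$. It follows that
$$a_0=P+(e-e_0),\qquad a_1=Q-(e-e_0). \tag{S2}$$
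Substitution proves (S1). ∎

The next lemma shows that a brief early effect can cancel any later one.

**Lemma S2.** Fix $r$ and an unstratified design censored at a finite time $c$ with $y(c)>0$, and let its values be $U,A,B$. If $U<0$, there are unstratified designs with the same allocation, equal censoring and mean score zero whose variance ratios converge to
$$\frac{B+q_0|U|}{A+e_0|U|}.$$
Their final survival probabilities converge to the original ones. If $U>0$, the same holds with $e_0$ and $q_0$ interchanged.

*Proof.* Let $U<0$. Insert an initial period in which a fraction $\delta$ of arm 1 dies and nobody else does. Afterwards the survivors follow the original curves.

At the end of the initial period, the three values are $\pi_1\delta\,(q_0,e_0q_0,q_0^2)+o(\delta)$. At the end of follow-up they are $(U,A,B)+o(1)$.

Censor at the first of these two times with probability $1-\varepsilon$, and at the second otherwise. The mean score vanishes for some $\varepsilon\sim\pi_1\delta q_0/|U|$. Now let $\delta\to0$. The other case is symmetric. ∎

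### S1.1 Proof of Theorem 1

**Upper bounds.** The term in $U(c)$ in (S1) averages to zero, so it suffices to bound $D(c)/A(c)$. Dropping two nonpositive terms gives
$$dD\le2eq\,(P\,d\nu_1+Q\,d\nu_0). \tag{S3}$$
The function $h=xz/y$ is nonincreasing in time, and $eq\,d\nu_1=h\,dP$, $eq\,d\nu_0=h\,dQ$. Chebyshev's integral inequality gives $2\int_0^cPh\,dP\le P(c)\int_0^ch\,dP$, and likewise for $Q$. Hence
$$D(c)\le\max\{P(c),Q(c)\}\,A(c).$$
We also have $ry/(x+rz)^2\le R/y$. With floor $p$, this yields
$$P(c)\le R\int_{\pi_1p}^{\pi_1}\frac{dt}{\pi_0p+t}=R\log\Big\{1+\pi_1\frac{1-p}p\Big\}.$$
The bound for $Q$ is symmetric. This proves the inequalities in (i).

For (ii), put $s=-\log y$ and $s_1=\log(4R/\pi^2)$. Since $P+Q\le Rs$, inequality (S3) gives $D(c)\le2R\int_0^cs\,dA$. We claim that the integral is at most $(s_1+1)A(c)$. This is clear if $s(c)\le s_1$.

Otherwise, at least a proportion $\pi/2$ of all patients has died by time $c$. While these first deaths occur, $x,z\in[\pi/2,1]$, so $eq\ge\pi/(8R)$. Thus
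$$A(c)\ge\frac{\pi^2}{16R}=\tfrac14\exp(-s_1).$$
Since $dA\le\frac14\exp(-s)\,ds$,
$$\int_0^cs\,dA\le s_1A(c)+\tfrac14\exp(-s_1)\le(s_1+1)A(c).$$

**Sharpness in (i).** By symmetry take $r=R$. Let $S_0$ fall to $p$ while $S_1=1$, and put $\lambda=\log(1/p)$. As $\pi_1\to0$,
$$-U\sim A\sim\pi_1r\lambda,\qquad B\ge\pi_1a_1(c)^2\sim\pi_1r^2\lambda^2,\qquad e_0\to0 .$$
Lemma S2 gives designs with mean score zero whose ratios approach $1+r\lambda$. They have floor $p$, and their curves cross once.

**Sharpness in (ii).** Take $r=R$ and $\pi_1=\pi$, and put
$$\eta=\frac{\pi_0}{2r^2}\log(1+r\pi/\pi_0)\le\frac{\pi}{2r},\qquad \lambda=\log\frac{\pi_0+r\eta}{2r\eta}.$$
First let $z$ fall from $\pi$ to $\eta$. Then let $x$ fall from $\pi_0$ to $r\eta$.

We have $\int q\,d\nu_1\le2r\eta$ and $\int e\,d\nu_0=r\eta\lambda$. Both $A$ and $|U|$ are therefore at most $r\eta(\lambda+2)$. In the second period $q\ge1/2$, so $a_1(c)\ge r\lambda/2$ and $B\ge\eta r^2\lambda^2/4$. The limit in Lemma S2, or $B/A$ itself if $U=0$, is at least
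$$\frac{r\lambda^2}{8(\lambda+2)}.$$
From $\log(1+v)\le\sqrt v$ we get $\lambda\ge\log(\frac12+\sqrt{r\pi_0/\pi})$. Hence $\lambda>0.4>\frac12\log2$ and $\lambda\ge\frac12\log\{r/(2\pi)\}$. These give $\lambda/(\lambda+2)\ge1/6$ and $\lambda\ge\frac14\log(r/\pi)$. The ratio is thus at least $r\log(r/\pi)/192$. ∎

### S1.2 Proof of Theorem 2

Here $r=1$ and $e_0=1/2$, so $D=B-A$. Multiply $U,A,B$ by two, which amounts to taking $x=S_0$ and $z=S_1$. Put
$$\ell(x)=\log\frac2{1+x},\qquad L(x,z)=\log\frac{1+x}{x+z},\qquad s=\log\frac2y=P+Q .$$

A *two-block path* runs straight from $(1,1)$ to $(x,1)$ and then to $(x,z)$. At its end, $Q=\ell=\ell(x)$ and $P=L=L(x,z)$. By (S2):

- deaths in arms 0 and 1 have residuals $-\frac12$ and $\frac12-\ell$;
- survivors in arms 0 and 1 have residuals $L+e-\frac12$ and $-(\ell-\frac12+q)$, where $e=z/y$.

Direct integration and the identity $zq=xe$ give
$$\begin{aligned}U&=xL-\ell,\qquad A=\ell-\tfrac12+x(L+e),\\ B&=\tfrac14+(\ell-\tfrac12)^2+x\{L^2-L+e(2L+2\ell-1)\}.\end{aligned}\tag{S4}$$
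The ratios $B/A$ at $(p,1)$ and $(p,p)$ are $\rho_1(p)$ and $\rho_2(p)$. At $(0.025,0.00625)$ the ratio is $2.041\ldots$, so $\rho(0)>2.04$.

Fix $\kappa\ge0$. Let $\Psi(x,z)$ be the value of $D-\kappa A$ on the two-block path. For $0\le b\le\xi\le1$ define
$$\Theta_b(\xi)=\Psi(\xi,\xi)+\int_b^\xi g(t)\,dt,\qquad g(t)=\log\frac{(1+t)^2}{4t}-\frac\kappa2 .$$

The next lemma reduces arbitrary curves to these two functions. We bound $D-\kappa A$ by a line integral and then compare paths as in the Green's theorem method of Miele (1962).

**Lemma S3.** Suppose a path stays in $[p,1]^2$ up to time $c$, with $y(c)>0$. Then $D(c)-\kappa A(c)$ is at most $\Psi(x,z)$ for some $p\le x\le z\le1$, or at most $\Theta_b(\xi)$ for some $p\le b\le\xi\le1$.

Moreover, $\Theta_b'(\xi)=w(\xi)\{k(\xi)-\kappa\}$, where, with $L=L(\xi,\xi)$,
$$w(\xi)=L-\frac{1-\xi}{1+\xi},\qquad k(\xi)=\frac1{w(\xi)}\Big\{L^2-\frac{2(\xi-1-\log\xi)}{1+\xi}\Big\}.$$
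On $(0,1)$, $w$ is positive and decreasing, and $k$ is strictly decreasing.

*Proof. Step 1: a line integral.* Since $x,z\le1$, every path satisfies $Q\ge\ell(x)$ and $P\ge\ell(z)$. Also $eP-qQ=es-Q=P-qs$. Therefore
$$D(c)-\kappa A(c)\le I:=\int_0^c(f_1\,d\nu_1+f_0\,d\nu_0),$$
where
$$f_1=eq(2s-\kappa)-2q\,\ell(x),\qquad f_0=eq(2s-\kappa)-2e\,\ell(z).$$
Equality holds on two-block paths. On the diagonal, $f_0(t,t)=f_1(t,t)=g(t)/2$.

Because $f_0(x,z)=f_1(z,x)$, replacing the path by $(\min(x,z),\max(x,z))$ leaves $I$ unchanged. We may thus assume $x\le z$.

Write the path as $x(y)$ for $y_c\le y\le2$, where $y_c=y(c)$. This function is nondecreasing and 1-Lipschitz. In the coordinates $(x,y)$ put
$$\Pi(x,y)=\int_x^{y/2}(f_0-f_1)(t,y-t)\,dt,\qquad H(x,y)=f_1(x,y-x)+\partial_y\Pi(x,y).$$
The chain rule gives
$$I=\Pi(x(y_c),y_c)+\int_{y_c}^2H(x(y),y)\,dy. \tag{S5}$$
Here $\partial_xH$ equals the derivative of $f_1(x,z)$ in $x$ minus the derivative of $f_0(x,z)$ in $z$. Computing these derivatives gives
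$$\partial_x\Pi=\frac{2\{z\ell(z)-x\ell(x)\}}y,\qquad \partial_xH=-\frac{z-x}{y^2}\,M(x,z),$$
where
$$M(x,z)=\kappa+2\log y+\frac{2y}{(1+x)(1+z)}-2\int_0^1\frac{xzt\,dt}{(1+tx)(1+tz)} .$$
We used that $\{z\ell(x)-x\ell(z)\}/(z-x)$ equals $\log2$ minus the last integral.

*Step 2: signs.* The function $M$ is symmetric and strictly increasing in each argument. Indeed,
$$\tfrac12\partial_xM=\frac1y+\frac{1-z}{(1+x)^2(1+z)}-\int_0^1\frac{zt\,dt}{(1+tx)^2(1+tz)},$$
where $1/y\ge1/2$ and the integral is below $1/2$.

On $y=0.8$ we have $M/2\ge\log0.8+0.8/1.96-0.08>0$. So $M>0$ whenever $y\ge0.8$.

The derivative of $t\ell(t)$ is convex and decreasing, and it is positive at $t=0.4$. By Jensen's inequality, $\partial_x\Pi\ge0$ whenever $x\le z$ and $y\le0.8$.

*Step 3: comparison.* Let $(\xi,\zeta)$ be the first point of the path with $M=0$, or its endpoint if there is none. Consider the path
$$\tilde x(y)=\max\{y-1,\min(\xi,y/2)\}.$$
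It runs to $(\xi,1)$, then towards $(\xi,\xi)$, then along the diagonal, and it stops at level $y_c$. It stays in $[p,1]^2$.

For $y\ge\xi+\zeta$ we have $\tilde x(y)\le x(y)$. Every point between the two paths at this level has $x\ge\xi$ and $z\ge\zeta$, so $M\ge0$ there.

For $y<\xi+\zeta$ we have $\tilde x(y)\ge x(y)$. Every point between the paths has $x\le\xi$ and $z\le\zeta$, so $M\le0$ there.

In both cases $H(\tilde x(y),y)\ge H(x(y),y)$. If the second case occurs, then $y_c<0.8$, and the term $\Pi$ in (S5) does not decrease either. Otherwise the endpoints agree. Thus passing to $\tilde x$ does not decrease $I$, which proves the first assertion.

*Step 4: the derivative.* Differentiating (S4) gives the stated formula for $\Theta_b'$. Differentiating (S5) along $\tilde x$ gives
$$\Theta_b'(\xi)=-\int_\xi^1\frac{z-\xi}{(z+\xi)^2}\,M(\xi,z)\,dz .$$
So $w(\xi)$ is the total mass of the weight $(z-\xi)_+/(z+\xi)^2$ on $[0,1]$, which decreases in $\xi$. The value $k(\xi)$ is the weighted mean of $\kappa-M(\xi,z)$.

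For $\xi'>\xi$, the ratio of the weight at $\xi'$ to the weight at $\xi$ is nondecreasing in $z$. The normalized weights therefore increase stochastically with $\xi$. As $M$ increases strictly in both arguments, $k$ decreases strictly. ∎

**Lemma S4.** Let $0<p<1$ and $\max\{0,k(p)\}\le\kappa\le1$. Then $\Psi$ attains its maximum over the triangle $p\le x\le z\le1$ at a vertex.

*Proof.* We have $\partial_z\Psi=-f_1=-x\varphi(z)/y^2$, where
$$\varphi(z)=z\{2L(x,z)-\kappa\}-2x\ell(x)$$
is concave.

Suppose a maximum has $x<z<1$. Then $\varphi(z)=0$ and $\varphi'(z)\ge0$. By concavity, $\varphi(x)\le0\le\varphi'(x)$, that is,
$$1\le2L(x,x)-\kappa\le2\ell(x). \tag{S6}$$
Thus $\ell(x)\ge1/2$, so $x<0.22$. It follows that
$$\kappa\ge2\log\frac{(1+x)^2}{4x}>2\log1.69>1,$$
a contradiction.

Suppose a maximum has $p<x=z<1$. Then $\partial_z\Psi\le0$, so $g(x)\ge0$. The derivative of $\Psi$ along the diagonal is $w(x)\{k(x)-\kappa\}-g(x)<0$, again a contradiction.

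On the edge $z=1$ we have $\partial_x\Psi=eq\{\kappa-2\ell(x)\}$. This can change sign only from negative to positive as $x$ increases. So the maximum on that edge is at an endpoint. ∎

**The exact constant.** The explicit formulas give the following values, rounded to three decimals.

| $\xi$ | 0.15 | 0.09 | 0.07 | 0.05 | 0.04 |
|---|---|---|---|---|---|
| $k(\xi)$ | −0.026 | 0.512 | 0.776 | 1.128 | 1.361 |
| $\rho_2(\xi)-1$ | 0.611 | 0.793 | 0.863 | | |

Let $\bar\kappa(p)$ be the supremum of $D/A$ over two-block paths with $p\le x\le z\le1$ and $x<1$. It is nonincreasing in $p$. It is positive, because $dD=2\ell\,dA$ on the first block.

Apply the table separately on $[0.07,0.09]$, $[0.09,0.15]$ and $[0.15,1)$. Since $k$ is decreasing, this shows that $\bar\kappa(p)>\max\{0,k(p)\}$ for all $p\ge0.07$.

We have $\rho_1(0.07)<1.48$ and $\rho_2(0.07)<2$. Lemma S4 with $\kappa=1$ and $p=0.07$ therefore gives $\bar\kappa(0.07)\le1$.

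Now fix $p\ge0.07$. For $\kappa$ slightly below $\bar\kappa(p)$, Lemma S4 applies and the maximum of $\Psi$ is positive. Since $\Psi(1,1)=0$, we conclude that
$$1+\bar\kappa(p)=\max\{\rho_1(p),\rho_2(p)\}.$$
Take $\kappa=\bar\kappa(p)$. Then $\Psi\le0$ on the triangle. Since $\kappa\ge k(p)$, we also have $\Theta_b(\xi)\le\Theta_b(b)=\Psi(b,b)\le0$ for $p\le b\le\xi$. Lemma S3 gives $B(c)\le(1+\kappa)A(c)$ for every path. Averaging over $c$ and over strata proves the formula for $\rho(p)$.

**The universal bound.** Take $\kappa=1.3$ and $p=0$. Here
$$\Theta_0(\xi)=\Psi(\xi,\xi)+\xi g(\xi)+2\log(1+\xi)-\xi .$$
This gives $\Theta_0(0.04)<-0.004$. By the table, $\Theta_0$ increases on $(0,0.04]$ and decreases on $[0.05,1]$. In between, its derivative is at most $0.062\,w(0.04)<0.11$. Hence $\Theta_0<0$ everywhere.

Next we show that $\Psi\le0$ on the whole triangle. For $x\ge0.07$ this is already known. For $0<x<0.07$ we have $g(x)>0$, which violates the second inequality in (S6). The maximum over $z$ is therefore at $z=x$ or $z=1$.

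- At $z=x$, we have $\Psi(x,x)\le\Theta_0(x)<0$.
- At $z=1$, the edge argument of Lemma S4 gives $\Psi(x,1)\le\max\{0,\Psi(0,1)\}=0$, since $B/A<1.49$ at $(0,1)$.

The case $x=0$ follows by continuity.

Finally, $g$ is decreasing, so $\Theta_b(\xi)$ is convex in $b$. Thus $\Theta_b(\xi)\le\max\{\Theta_0(\xi),\Psi(\xi,\xi)\}\le0$. Lemma S3 gives $B\le2.3A$. ∎

### S1.3 Proof of Theorem 3

Let $n$ be the total sample size and $d$ the expected number of events.

**Linearization.** Work in one stratum. Let $\Lambda_a$ be the cumulative hazard of arm $a$, with $d\Lambda_a=0$ once $S_a=0$. Then $d\Lambda=e\,d\Lambda_1+q\,d\Lambda_0$. Let
$$\mathcal M=N-\int(Y_0\,d\Lambda_0+Y_1\,d\Lambda_1)$$
be the counting-process martingale (Gill 1980), and set $\hat e=e$ when $Y=0$. The definitions give
$$O-\sum_iW_i=-\int(\hat e-e)\,d\mathcal M-\int Y(\hat e-e)^2\,(d\Lambda_1-d\Lambda_0). \tag{S7}$$

Put $\mu=\mathbb EY$. The counts $Y_0,Y_1$ are independent binomials with means $q\mu$ and $e\mu$. Size-biasing both and applying Jensen's inequality gives $\mathbb E(Y_0Y_1/Y)\ge eq\mu^2/(2+\mu)$. Hence
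$$\mathbb E\{Y(\hat e-e)^2\}=eq\mu-\mathbb E(Y_0Y_1/Y)\le2eq\min(1,\mu).$$
Since $eq\,(d\Lambda_0+d\Lambda_1)\le d\Lambda$,
$$\Gamma:=\mathbb E\int Y(\hat e-e)^2(d\Lambda_0+d\Lambda_1)\le2\int\min(1,\mu)\,d\Lambda\le2+2\log(1+d).$$
For the last step, note that $\mu\exp(\Lambda)$ is nonincreasing and $\int\mu\,d\Lambda\le d$. The region $\mu\ge1$ therefore has $\Lambda$-length at most $\log(1+d)$, and the rest contributes at most one.

The quantity $\Gamma$ bounds the variance of the first term in (S7), the absolute mean of the second, and $\mathbb E\int(\hat e-e)^2dN$. By Cauchy–Schwarz,
$$\mathbb E\Big|V-\int eq\,dN\Big|\le\sqrt{\Gamma d}.$$
Also, $\int eq\,dN$ has variance at most $d$. Summing over at most $m$ strata gives, uniformly as $d\to\infty$,
$$O=\sum_iW_i+o_P(\sqrt d),\qquad V=nA+o_P(d). \tag{S8}$$
Equal censoring has not been used so far.

**Upper bound.** With equal censoring, $eq\ge2/9$ while pooled survival is at least $3/4$. Hence $A(c)\ge\nu(c)/18$, and $d/18\le nA\le d/4$.

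In the pooled population, $\Lambda(T)$ is standard exponential and independent of $C$. Therefore
$$\mathbb E\Lambda(X)^3=\mathbb E\int_0^{\Lambda(C)}3s^2\exp(-s)\,ds\le6\Pr(\Delta=1).$$
As $|W|\le\Delta+\Lambda(X)$, we get $\sum_i\mathbb E|W_i|^3\le28d$.

Take any sequence of trials with $d\to\infty$. We have $\mathbb E\sum_iW_i=nU$ and
$$\sigma_n^2:=\frac{\operatorname{Var}\sum_iW_i}{nA}\le\frac BA\le\rho(p).$$
Pass to a subsequence with $\sigma_n^2\to\sigma^2$. Then
$$\frac{O-nU}{\sqrt V}\xrightarrow{d}\mathcal N(0,\sigma^2).$$
This follows from (S8) and Lyapunov's theorem if $\sigma>0$, and from (S8) and Chebyshev's inequality if $\sigma=0$. Both upper bounds follow.

**Equality for $m\ge2$.** Choose curves and a time $c$ with floor $p$ such that $B(c)/A(c)$ is close to $\rho(p)$. Use them in two equally large strata, with the arms interchanged in the second. Then $U=0$.

Censor each patient at time zero with probability $1-\varepsilon$, and at $c$ otherwise. This multiplies $A$, $B$ and every $\mathbb EW_i$ by $\varepsilon$. Hence $\sigma_n^2=B(c)/A(c)-O(\varepsilon)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

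**The last row of Table 1.** For $m=1$, apply Lemma S2 to a two-block path and add the same censoring at time zero. This gives cancelling designs whose limiting variances approach
$$\frac{B+|U|/2}{A+|U|/2},$$
with $U,A,B$ from (S4). An arbitrarily small move of the endpoint preserves the floor. The table uses the endpoint $(p,1)$ for $p\ge0.5$, the endpoint $(p,p)$ for $p=0.25$ and $p=0.1$, and $(0.055,0.01)$ for $p=0$.

### S1.4 Proof of Proposition 1

Fix $\varepsilon\in(0,1)$ and use the following design.

1. At time 0, censor each patient in arm 1 with probability $1-\varepsilon$.
2. During $(0,1)$, a fraction $\delta_1$ of arm 1 dies.
3. At time 1, censor each patient in arm 0 with probability $1-\varepsilon^2$.
4. During $(1,2)$, a fraction $\delta_0$ of arm 0 dies. Follow-up ends at time 2.

There are no other deaths. As $\delta_0,\delta_1\to0$,
$$U=\frac{\varepsilon\delta_1-\varepsilon^2\delta_0}{2(1+\varepsilon)}+O(\delta_0^2+\delta_1^2).$$
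So $U=0$ for some $\delta_1\sim\varepsilon\delta_0$. For small $\delta_0$ the design has floor $p$.

At each observed death, $|W|\to1/(1+\varepsilon)$ and $eq\to\varepsilon/(1+\varepsilon)^2$. All other residuals, and the mean residual in each arm, are $O(\delta_0)$. Thus $\sigma_n^2\to1/\varepsilon$ as $\delta_0\to0$.

For a fixed design, $\sigma_n^2$ does not depend on $n$. By (S8) and the central limit theorem, it is the variance of the normal limit of $Z$. The limiting rejection probabilities therefore approach $2\Phi(-u\sqrt\varepsilon)$, which tends to one as $\varepsilon\to0$. ∎

## References

Birnbaum, Z. W. and Klose, O. M. (1957). Bounds for the variance of the Mann–Whitney statistic. *Annals of Mathematical Statistics* 28, 933–945.

DiRienzo, A. G. and Lagakos, S. W. (2001). Effects of model misspecification on tests of no randomized treatment effect arising from Cox's proportional hazards model. *Journal of the Royal Statistical Society, Series B* 63, 745–757.

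Gill, R. D. (1980). *Censoring and Stochastic Integrals.* Mathematical Centre Tracts 124. Amsterdam: Mathematisch Centrum.

Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics* 39, 325–346.

Kong, F. H. and Slud, E. (1997). Robust covariate-adjusted logrank tests. *Biometrika* 84, 847–862.

Langthaler, P. B., Ma, J. and Beck, J. (2026). Detecting early and late divergences in survival curves using nonparametric effect measures. arXiv:2609.02596.

Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. *Journal of the American Statistical Association* 84, 1074–1078.

Miele, A. (1962). Extremization of linear integrals by Green's theorem. In G. Leitmann (ed.), *Optimization Techniques*, 69–98. New York: Academic Press.

Pratt, J. W. (1964). Robustness of some procedures for the two-sample location problem. *Journal of the American Statistical Association* 59, 665–680.

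Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. *Biometrika* 73, 363–369.

Wang, B., Ogburn, E. L. and Rosenblum, M. (2019). Analysis of covariance in randomized trials: more precision and valid confidence intervals, without model assumptions. *Biometrics* 75, 1391–1400.
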